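# A Linearly Convergent Limited-Memory Projection Method for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limited-memory projection method of Wang, Cai and Han has a convergence theorem, but no rate, for solvable variational inequalities in $\mathbb R^n$ with a continuous monotone operator. Under the same assumptions we construct a different projection method that stores a fixed number of vectors and converges to a solution. Its restricted gap tends to zero R-linearly, with a ratio that depends only on $n$. For a bounded problem normalized to unit size, accuracy $2^{-\ell}$ takes $2^{O(n)}\ell$ operator evaluations and $O(n)$ stored numbers of $O(n+\ell)$ bits. A variant takes $O(n^5 5^{n/m}(n+\ell))$ evaluations and $O(mn\ell+n^5)$ bits, for any $1\le m\le n$. At high accuracy this improves the bound $(Cm\ell)^{n/m}$ known for memory-constrained convex minimization. Evaluations must be repeatable, arithmetic work is not counted, and the constants are too large for practical use.

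**Key words:** *limited memory, projection method, variational inequality, conjugate directions, linear convergence, oracle complexity*

**Mathematics Subject Classification:** *90C33, 90C25, 90C60*

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F$ be monotone on $\Omega$. The problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\qquad\forall y\in\Omega. \tag{1.1}$$

It includes convex minimization, complementarity problems and many equilibrium models [5]. We measure accuracy by the restricted gap and the natural residual,

$$\mathrm{Gap}_r(x)=\sup_{y\in\Omega,\ \|y\|\le r}\langle F(y),x-y\rangle,\qquad \mathrm{Res}(x)=\|x-P_\Omega(x-F(x))\|.$$

Wang, Cai and Han [13] proposed an analogue of the conjugate gradient method for (1.1) that keeps a few earlier directions. Their main result [13, Theorem 3.6] states that it converges when $F$ is continuous and a solution exists. Later methods with a fixed number of vectors attain the rate $O(1/N)$ after $N$ evaluations of a Lipschitz operator [15]. The method of Sun, Zhang and Zhao [12] attains $o(1/N)$ in that case and still converges when $F$ is only continuous. Cutting-plane methods converge linearly in fixed dimension [6, 9], but they store an $n\times n$ matrix.

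Woodworth and Srebro [14] asked how memory can be traded against evaluations. The best upper bound we know at high accuracy is that of Blanchard, Zhang and Jaillet [2], for convex minimization and feasibility problems. For accuracy $2^{-\ell}$ it reads as follows, next to the bounds proved here.

| Method | Bits of memory | Evaluations |
|---|---|---|
| [2], smallest memory | $O(n\ell)$ | $O((C\ell)^n)$ |
| Theorem 3.6(a) | $O(n\ell+n^2)$ | $2^{O(n)}\ell$ |
| [2], with $n/m$ blocks | $O(mn\ell)$ | $O((Cm\ell)^{n/m})$ |
| Theorem 3.6(b) | $O(mn\ell+n^5)$ | $O(n^55^{n/m}(n+\ell))$ |

In [2], saving memory raises the power of $\ell$. We show that this loss is unnecessary for bounded monotone operators on bounded sets. In Theorem 3.7 we then return to the assumptions of [13] and obtain convergence of the iterates together with an R-linear rate for the gap. No Lipschitz condition, strong monotonicity or error bound is needed.

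The method re-evaluates $F$ at earlier points, so it requires the same answer each time. It does not cover the general feasibility problems of [2]. It is also compatible with the memory lower bounds of [1, 7], which concern growing dimension.

The method rests on two facts about conjugate directions built from differences of $F$. First, monotonicity makes any two such systems near the solution equivalent up to a factor $2^{O(n)}$. One system therefore serves as a preconditioner for finding the next. Second, the directions need not be stored, because a recursion can regenerate them in very little space.

Several ingredients are known. Recursion over blocks of coordinates, with recomputation in place of storage, is the idea of [2]. One-sided conjugacy for nonsymmetric linear systems is studied in [16]. We also use the normal map [11], averages of points of a monotone graph [3], accuracy certificates [9] and Tikhonov regularization [5]. The outer loop is modelled on path following [10].

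Section 2 collects the tools. Section 3 presents the algorithm and its convergence. Section 4 treats convex minimization and lower bounds, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean or spectral unless marked otherwise, and constants in $O(\cdot)$ are absolute. We write $E_i$ for the span of the coordinate vectors $e_1,\dots,e_i$.

Until Theorem 3.7 we assume that $\Omega$ lies in the unit ball and that $F$ is monotone with $\|F\|\le1$ on $\Omega$. Continuity is not assumed. Fix an integer $\ell\ge1$ and put

$$\mu=2^{-\ell},\quad K=2^{100n},\quad \eta=\mu^3K^{-6},\quad\delta=\eta/16,\quad H=\eta^{-10},\quad h=H^{-11}.$$

Thus $\log H=O(n+\ell)$. A *grid vector* is an element of $h\mathbb Z^n$, and $[\,\cdot\,]$ denotes truncation toward zero to this grid.

The Debrunner–Flor lemma [4] says that for monotone $F$, compact convex $\Omega$ and continuous $\varphi:\Omega\to\mathbb R^n$, some $x\in\Omega$ satisfies $\langle F(y)-\varphi(x),y-x\rangle\ge0$ for all $y\in\Omega$. We may therefore fix $x_\mu\in\Omega$ with

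$$\langle F(y)+\mu x_\mu,\,y-x_\mu\rangle\ge0,\qquad\forall y\in\Omega. \tag{2.1}$$

For continuous $F$, this is the solution of VI$(F+\mu I,\Omega)$.

Let $\tilde P(y)\in\Omega$ be within $\delta$ of $P_\Omega(y)$. One *evaluation* at $y$ returns a grid vector $G(y)$ with

$$\big\|G(y)-F(\tilde P(y))-\mu y-\delta^{-1}(y-P_\Omega(y))\big\|\le\delta.$$

It needs one approximate projection and one rounded value of $F$. We assume that $G$ is a function, so that repeating an evaluation gives the same answer.

**Lemma 2.1.** *For all $y,y'\in\mathbb R^n$,*

$$\langle G(y)-G(y'),y-y'\rangle\ge\mu\|y-y'\|^2-12\delta,\qquad \langle G(y),y-x_\mu\rangle\ge-12\delta, \tag{2.2}$$

$$\|G(y)-(\mu+\delta^{-1})y\|\le 32/\eta. \tag{2.3}$$

*Proof.* Put $r(y)=y-P_\Omega(y)$ and $s=\|r(y)-r(y')\|$. The projection inequality gives $\langle r(y)-r(y'),y-y'\rangle\ge s^2$. In the first product of (2.2), the terms with $F$ contribute at least $-2(s+2\delta)$ by monotonicity. The rounding errors contribute at least $-2\delta(2+s)$. The first inequality follows from $s^2/\delta-4s-8\delta\ge-12\delta$.

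Next let $s=\|r(y)\|$. By (2.1), $\langle F(\tilde P(y))+\mu y,y-x_\mu\rangle\ge-2(s+\delta)$. The other terms contribute at least $s^2/\delta-\delta(2+s)$, which proves the second inequality. Finally, the left side of (2.3) is at most $1+\delta^{-1}+\delta$. □

Let $\mathcal G$ consist of the pair $(x_\mu,0)$ and all pairs $(y',G(y))$ such that $G$ is evaluated at $y$ during the run, $\|G(y)\|\le H$ and $\|y'-y\|\le\sqrt n\,h$. By (2.2),

$$q\big((y,g),(y',g')\big):=\langle g-g',y-y'\rangle+\eta\ge0\quad\text{on }\mathcal G\times\mathcal G.$$

All measures below are finitely supported on $\mathcal G$, and we extend $q$ bilinearly to them. Write $y(\nu)=\int y\,d\nu$ and $g(\nu)=\int g\,d\nu$. For probability measures put $\operatorname{cov}\nu=\int\langle g,y-y(\nu)\rangle\,d\nu$. Expanding gives

$$q(\nu,\nu')=\langle g(\nu)-g(\nu'),y(\nu)-y(\nu')\rangle+\operatorname{cov}\nu+\operatorname{cov}\nu'+\eta. \tag{2.4}$$

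In particular, $\operatorname{cov}\nu\ge-\eta/2$. For signed measures $\sigma,\sigma'$ of total mass zero, the same expansion gives

$$|\langle g(\sigma),y(\sigma')\rangle+\langle g(\sigma'),y(\sigma)\rangle|=|q(\sigma,\sigma')|\le q(|\sigma|,|\sigma'|). \tag{2.5}$$

**Definition 2.2.** A *frame of level $\Delta\ge\eta$ at $x$* consists of probability measures $\pi_j$ and signed measures $\sigma_j$ of mass zero, for $j=1,\dots,n$, with

$$|\sigma_j|\le\pi_j,\qquad y(\pi_j)=x,\qquad\operatorname{cov}\pi_j\le3\Delta.$$

Let $V$ and $\Xi$ be the matrices with columns $v_j=y(\sigma_j)$ and $\xi_j=g(\sigma_j)$. We require that $V$ be upper triangular with positive diagonal and that

$$\langle\xi_j,v_j\rangle\ge\Delta/4,\qquad|\langle\xi_i,v_j\rangle|\le\Delta/K\quad(i<j). \tag{2.6}$$

We identify the frame with $\pi=\frac1n\sum_j\pi_j$, so that $y(\pi)=x$ and $\operatorname{cov}\pi\le3\Delta$.

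Put $B=\Xi^\top V/\Delta$ and $\kappa=2^{22n}$. Part (c) of the next lemma is the comparison on which the method rests.

**Lemma 2.3.** *Let $\pi$ be a frame of level $\Delta$.*

*(a) The entries of $B$ are at most $8$ in absolute value. Each principal $k\times k$ block has an inverse of norm at most $2\cdot64^k$. This also holds when only the first few directions have been constructed.*

*(b) For probability measures $\nu,\nu'$,*

$$\|\Xi^\top(y(\nu)-y(\nu'))+V^\top(g(\nu)-g(\nu'))\|\le n\big(q(\pi,\nu)+q(\pi,\nu')\big).$$

*(c) If $\pi'$ is a frame of level $\Delta'\in[\Delta/2,\Delta]$ and $W=V^{-1}V'$, then*

$$\|W\|+\|W^{-1}\|\le\kappa\,q(\pi,\pi')/\Delta.$$

*Proof.* (a) By (2.4) and (2.5), $|B_{ij}+B_{ji}|\le7$. Together with (2.6), this bounds the entries. Let $L$ be the lower triangular part of a principal block, including its diagonal. Forward substitution gives $|(L^{-1})_{ij}|\le4\cdot33^{i-j}$, so $\|L^{\pm1}\|\le64^k$. The rest of the block has norm at most $n/K$, and a Neumann series finishes the argument.

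(b) Apply (2.5) to $\sigma_j$ and $\nu-\nu'$, and sum over $j$.

(c) Applying (2.5) to all pairs $\sigma_i,\sigma'_j$ shows that

$$\Xi^\top V'+V^\top\Xi'=\Delta BW+\Delta'W^{-\top}B'^\top$$

has Frobenius norm at most $n^2q(\pi,\pi')$. Put $w=\|W\|_F+\|W^{-1}\|_F$ and $\beta=64^n$. Replace $B,B'$ by their lower triangular parts $L,L'$. Then multiply by $L^{-1}$ on the left and by $L'^{-\top}$ on the right. We obtain

$$\|\Delta WL'^{-\top}+\Delta'L^{-1}W^{-\top}\|_F\le\beta^2\big(n^2q(\pi,\pi')+2n\Delta w/K\big).$$

The first summand is upper triangular, the second is lower triangular, and both have positive diagonals. Each therefore has Frobenius norm at most that of the sum. Hence

$$w\le3\beta^3\big(n^2q(\pi,\pi')/\Delta+2nw/K\big).$$

The claim follows from $6n\beta^3/K\le1/2$ and $6n^2\beta^3\le\kappa$. □

We also need a standard search for an accuracy certificate (compare [9]). Put $Q=[-K^5,K^5]^n$ and $\tau=K^{-8}$. Neither depends on $\ell$.

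**Lemma 2.4.** *Let $s$ be any map from $Q$ to the unit ball. One can find points $d_t\in Q$ and weights $p_t\ge0$ of sum $1$, all with $O(n)$-bit entries, such that*

$$\sum_tp_t\langle s(d_t),d_t-d\rangle\le\tau,\qquad\forall d\in Q. \tag{2.7}$$

*The gradient search uses $2^{O(n)}$ values of $s$, equal weights and $O(1)$ stored vectors. The cutting search uses $O(n^3)$ values of $s$ and $O(n^5)$ bits.*

*Proof.* Let $\gamma=K^{-15}$, and let $s_t$ be $s(d_t)$ truncated to $\gamma\mathbb Z^n$. Truncation changes the left side of (2.7) by at most $2nK^5\gamma\le\tau/2$.

*Gradient search.* Take $d_0=0$ and $d_{t+1}=P_Q(d_t-\gamma s_t)$ for $\gamma^{-3}$ steps. Sum the inequalities

$$2\gamma\langle s_t,d_t-d\rangle\le\|d_t-d\|^2-\|d_{t+1}-d\|^2+\gamma^2.$$

The average of $\langle s_t,d_t-d\rangle$ is then at most $(nK^{10}\gamma^2+\gamma)/2\le\tau/2$.

*Cutting search.* Put $Z_0=Q\cap\gamma\mathbb Z^n$ and

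$$Z_{t+1}=\{d\in Z_t:\langle s_t,d_t-d\rangle>\sqrt n\gamma\}.$$

By the centerpoint theorem [8, Section 1.4], there is a point of $\operatorname{conv}Z_t$ such that every closed half-space containing it contains at least $|Z_t|/(n+1)$ points of $Z_t$. Rounding it gives a $d_t\in Z_0$ for which $|Z_{t+1}|\le\frac n{n+1}|Z_t|$, whatever $s_t$ is. We find such a $d_t$ by exhaustive search, using only the stored earlier pairs $(d_k,s_k)$.

Since $\log|Z_0|=O(n^2)$, the set is empty after $O(n^3)$ steps. Then $\min_t\langle s_t,d_t-d\rangle\le2\sqrt n\gamma$ on $Q$. The minimax theorem gives weights with the same bound. After rounding them to multiples of $\gamma^2$ with sum $1$, the bound is still below $\tau/2$. Such weights can also be found by exhaustive search. Each stored pair takes $O(n^2)$ bits. □

## 3 The Algorithm and its Convergence

### 3.1 Algorithm

**Building a frame.** Given $x$ and $\Delta$, we treat $j=1,\dots,n$ in turn. Formula (3.3) below supplies a direction $u_j\in e_j+E_{j-1}$. Put

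$$\psi(a)=\tfrac12\langle G(x+au_j)-G(x-au_j),au_j\rangle.$$

Starting from a power of two, halve $a$ while $\psi(a)>\Delta$, and then double it while $\psi(2a)\le\Delta$. This line search gives $a_j$, and we choose a power of two $\omega_j\le1$, with

$$\psi(a_j)\le\Delta<\omega_j\psi(2a_j)\le2\Delta. \tag{3.1}$$

Let $\pi_j$ give weight $(1-\omega_j)/2$ to each pair $(y,G(y))$ with $y=x\pm a_ju_j$, and weight $\omega_j/2$ to each with $y=x\pm2a_ju_j$. Let $\sigma_j$ have the same weights with the signs $\pm$. Then $v_j=(1+\omega_j)a_ju_j$, and $\xi_j$ is obtained from $u_j$ by four evaluations.

**Generating the directions.** Fix $m\in\{1,\dots,n\}$ and split the coordinates into consecutive blocks of length $m$, the last possibly shorter. For $i\ge1$ let $i'$ be the largest multiple of $m$ below $i$, and put $I=\{i'+1,\dots,i\}$. Let $V_I,\Xi_I$ consist of the columns indexed by $I$.

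For a grid vector $w$ whose first $i$ coordinates vanish, the *completion* $\mathcal C_i(w)$ fills in these coordinates so that the result is almost orthogonal to $\xi_1,\dots,\xi_i$. It is defined by $\mathcal C_0(w)=w$ and

$$\mathcal C_i(w)=\mathcal C_{i'}(w+c_i(w)),\qquad c_i(w)=N_i\big(w,\ 2H\,N_i([w/(2H)],0)\big). \tag{3.2}$$

To compute the *correction step* $N_i(w,c)$, put $y=\mathcal C_{i'}(w+c)$ and form

$$y-V_I(\Xi_I^\top V_I)^{-1}\Xi_I^\top y.$$

Return its coordinates in $I$, with zeros elsewhere, rounded to the grid by a fixed rule with error at most $2nh$. The directions are

$$u_j=\mathcal C_{j-1}(e_j). \tag{3.3}$$

Let $b_j$ be $u_j$ with its first $j'$ coordinates set to zero. It has at most $m$ nonzero entries, and $u_j=\mathcal C_{j'}(b_j)$. A frame is stored only through $x$, $\Delta$ and the triples $(a_j,\omega_j,b_j)$. The vectors $v_j$ and $\xi_j$ are recomputed whenever they are needed, including inside $N_i$.

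**Responses.** Suppose the current frame has level $\Delta$, base point $z$ and matrix $V$. For $d\in Q$ put $y=z+(1+K^{-14})Vd$. If

$$\langle G(y),y-z\rangle>K^5\Delta, \tag{3.4}$$

the *response* to $d$ is the unit mass at $(y,G(y))$. Otherwise it is the frame of level $\Delta/2$ built at $z+Vd$.

For the response $\nu$ put $\phi=V^\top g(\nu)/\Delta$. Let $\theta$ be the largest power of two with $\theta\max\{1,\|\phi\|\}\le1$, and set $s(d)=\theta\phi$. Every line search starts from the corresponding $a_j$ of the current frame, or from $1$ for the first frame.

---

**Algorithm 1** Projection method with regenerated conjugate directions.

1. Set $z=0$ and $\Delta=\eta^{-3}$. Build a frame of level $\Delta$ at $z$.
2. While $\Delta>\eta$:
   - Apply Lemma 2.4 to $s$. Let $\nu_t$ and $\theta_t$ belong to the point $d_t$.
   - Set $z\leftarrow\big[\sum_tp_t\theta_t\,y(\nu_t)\big/\sum_tp_t\theta_t\big]$ and $\Delta\leftarrow\Delta/2$.
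   - Build a frame of level $\Delta$ at $z$ and discard the old one.
3. Return $\hat x=\tilde P(z)$.

---

**Remark 3.1.** With the gradient search the weights are equal, so the two sums are accumulated along the way. With the cutting search, the responses are recomputed once the weights are known. At most two frames are stored at any time. The rescaled first step and the second step in (3.2) keep the word length from being multiplied by the depth of the recursion.

### 3.2 Convergence analysis

We first show that the directions are well defined and can be regenerated in little space.

**Lemma 3.2.** *Let $\eta\le\Delta\le\eta^{-3}$ and $\|x\|\le\eta^{-3}$, with entries of $O(\log H)$ bits. The construction yields a frame with*

$$\|V\|\le3\sqrt{n\Delta/\mu}\le\eta^{-2},\qquad a_j,\omega_j\in[H^{-1},H]. \tag{3.5}$$

*Each $u_j$ can be computed, or recomputed, with $O(m5^{n/m})$ evaluations and $O(mn)$ numbers of $O(\log H)$ bits.*

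*Proof.* **Step 1: size estimates.** Lemma 2.1 gives $\psi(a)\ge\mu\|au_j\|^2-\eta/4$, and $\psi(a)\to0$ as $a\to0$. So each line search ends, and $\|v_j\|\le3\sqrt{\Delta/\mu}$. By (3.1),

$$\operatorname{cov}\pi_j=(1-\omega_j)\psi(a_j)+\omega_j\psi(2a_j)\le3\Delta,$$

$$\langle\xi_j,v_j\rangle=(1+\omega_j)\big((1-\omega_j)\psi(a_j)+\tfrac12\omega_j\psi(2a_j)\big)\ge\Delta/4.$$

By (2.3), $\|G\|\le66\eta^{-4}$ at the four points of $\pi_j$. Hence these pairs belong to $\mathcal G$, and $\omega_j\ge H^{-1}$ and $\|\Xi\|\le\eta^{-5}$.

Suppose (2.6) holds for the first $i$ directions, and let $V_i,\Xi_i$ consist of the first $i$ columns. By Lemma 2.3(a), the left inverse $(\Xi_i^\top V_i)^{-1}\Xi_i^\top$ of $V_i$ has norm at most $\eta^{-7}$. In particular $a_i\ge H^{-1}$. The exact completion

$$\Pi_i=\mathrm{Id}-V_i(\Xi_i^\top V_i)^{-1}\Xi_i^\top,\qquad\Pi_0=\mathrm{Id},$$

projects along $E_i$ onto $\{\xi_1,\dots,\xi_i\}^\perp$, and $\|\Pi_i\|\le H$. On $E_i$ define $\|V_i\gamma\|_V=\|\gamma\|_1$. Then $|\langle\xi_k,\zeta\rangle|\le8\Delta\|\zeta\|_V$ for $k\le i$ and $\zeta\in E_i$.

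**Step 2: rounding errors.** Call an argument $w$ of $\mathcal C_i$ *admissible* if $\|\Pi_iw\|\le H+n-i$. We prove by induction, together with (2.6), that admissible arguments satisfy

$$\|\mathcal C_i(w)-\Pi_iw\|_V\le\epsilon_i:=2^{12i}H^2h\le H^3h, \tag{3.6}$$

and lead only to admissible arguments in the recursion. The case $i=0$ is trivial.

Let $c^*(w)$ be the part of $\Pi_iw$ with coordinates in $I$. Let $T$ be $V_I$ with its first $i'$ rows set to zero, and define $\|T\gamma\|_T=\|\gamma\|_1$. Triangularity and Step 1 give $\|c\|_T\le H\|c\|$. If $c-c^*(w)=T\gamma$, then

$$\Pi_{i'}(w+c)=\Pi_iw+\Pi_{i'}V_I\gamma.$$

Consequently $w+c$ is admissible for $\mathcal C_{i'}$ whenever $w$ is admissible for $\mathcal C_i$ and $\|\gamma\|_1\le H^{-2}$.

For $k\in I$, the argument $b_k$ occurred in the computation of $u_k$, so it is admissible for $\mathcal C_{i'}$. Thus $\|v_k-\Pi_{i'}v_k\|_V\le H\epsilon_{i'}$. For admissible $w+c$ we obtain

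$$\mathcal C_{i'}(w+c)=\Pi_iw+V_I\gamma+\zeta,\qquad\zeta\in E_{i'},\quad\|\zeta\|_V\le\epsilon_{i'}(1+H\|\gamma\|_1). \tag{3.7}$$

The correction step removes $V_I\gamma$ exactly. Lemma 2.3(a) gives

$$\|(\Xi_I^\top V_I)^{-1}\Xi_I^\top\zeta\|_1\le16|I|\,64^{|I|}\|\zeta\|_V\le2^{10|I|}\|\zeta\|_V.$$

Therefore

$$\|N_i(w,c)-c^*(w)\|_T\le2^{10|I|}\epsilon_{i'}\big(1+H\|c-c^*(w)\|_T\big)+H^2h. \tag{3.8}$$

Now let $w$ be admissible. Then $\|w\|\le2H$, so $w'=[w/(2H)]$ has norm at most $1$ and is admissible for $\mathcal C_{i'}$. Since $\|c^*(w')\|_T\le H^2$, (3.8) bounds the error of $N_i(w',0)$ by $3H^7h$. Since $c^*$ is linear,

$$\|2HN_i(w',0)-c^*(w)\|_T\le6H^8h+2\sqrt nH^3h\le H^{-2}.$$

A second use of (3.8) gives

$$\|c_i(w)-c^*(w)\|_T\le2^{10|I|+1}\epsilon_{i'}+H^2h\le H^{-2}.$$

All arguments passed to $\mathcal C_{i'}$ are therefore admissible. By (3.7), the left side of (3.6) is at most $(2^{10|I|+1}+3)\epsilon_{i'}\le\epsilon_i$.

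Finally, $e_{i+1}$ is admissible for $\mathcal C_i$. For $k\le i$ we get $|\langle\xi_k,v_{i+1}\rangle|\le8\Delta H\epsilon_i\le\Delta/K$. This gives (2.6) for the next direction and closes the induction.

**Step 3: storage and evaluations.** A *call of rank $p$* computes $c_i$, with $i$ in block $p$, for a batch of at most $m$ arguments. In each of its two correction steps it completes two batches: the vectors $w+c$, and the vectors $b_k$ with $k\in I$.

It completes these batches *together*, filling in blocks $p-1,p-2,\dots,1$ in this order, with two recursive calls per block. Only then does it evaluate $G$, at no more than $4m$ points, and solve the linear system. These last operations involve no recursion, so all calls can share one scratch area of $O(mn)$ numbers.

The number $A_p$ of evaluations in a call of rank $p$ satisfies $A_p\le8m+4\sum_{p'<p}A_{p'}$. Hence $A_p\le8m5^{p-1}$.

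While a call of rank $p$ waits for one of rank $p'$, it holds only blocks $p',\dots,p$ of $O(m)$ vectors. These are $O(m^2(p-p'))$ numbers. Higher blocks of its arguments are not copied. Each is either zero or is read from the waiting call that holds it. In the latter case $[\,\cdot/(2H)]$ is applied once for every intermediate call that is in its first correction step.

Ranks decrease along the chain of waiting calls, so their storage telescopes to $O(m^2\lceil n/m\rceil)=O(mn)$ numbers. By admissibility and (3.6), all completions are grid vectors of norm at most $3H$. The linear systems have condition number $2^{O(n)}$, so Gaussian elimination with pivoting in $O(\log H)$-bit arithmetic is accurate enough. □

The invariant of Algorithm 1 is expressed by a measure that is never stored.

**Definition 3.3.** A frame $\pi$ of level $\Delta$ at $z$ is *centred* if there is a convex combination $\bar\pi$ of probability measures, at least half of whose weight lies on frames of level $\Delta$, such that

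$$y(\bar\pi)=z,\qquad\operatorname{cov}\bar\pi\le6\Delta,\qquad\|V^\top g(\bar\pi)\|\le K^{-2}\Delta.$$

Given a centred frame, we attach to each probability measure $\nu$ the quantities

$$d(\nu)=V^{-1}(y(\nu)-z),\qquad\phi(\nu)=V^\top g(\nu)/\Delta,\qquad D(\nu)=1+q(\bar\pi,\nu)/\Delta.$$

They are affine in $\nu$, and $D\ge1$. By (2.4),

$$1-K^{-2}\|d\|\le D-\langle\phi,d\rangle\le8+\operatorname{cov}\nu/\Delta+K^{-2}\|d\|. \tag{3.9}$$

**Lemma 3.4.** *Let $\pi$ be centred and let $\nu$ be a probability measure.*

*(a) $\|\phi\|\le K(D+\|d\|)$ and $\|d\|\le K(D+\|\phi\|)$.*

*(b) If $\nu$ is a frame of level $\Delta/2$ with matrix $V'$, then $\|(V^{-1}V')^{\pm1}\|\le KD$.*

*(c) If $\|\phi\|\le K^{-2}$ and $\operatorname{cov}\nu\le3\Delta$, then $D\le12$ and $\|d\|\le K^2$. In particular,*

$$\|V^{-1}(x_\mu-z)\|\le K^2. \tag{3.10}$$

*Proof.* By (2.4), $q(\bar\pi,\pi)+q(\bar\pi,\bar\pi)\le23\Delta$. Since $q\ge0$, Markov's inequality shows that some frame $\hat\pi$ in the combination $\bar\pi$ satisfies both

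$$q(\hat\pi,\pi)+q(\hat\pi,\bar\pi)\le184\Delta,\qquad q(\hat\pi,\nu)\le8q(\bar\pi,\nu).$$

Put $W=V^{-1}\hat V$ and $\kappa_1=184\kappa$. Lemma 2.3 gives $\|W^{\pm1}\|\le\kappa_1$ and $\|\hat B^{\pm1}\|\le\kappa_1$. Its part (b), applied to the frame $\hat\pi$ and the measures $\nu,\bar\pi$, gives

$$\|\hat BW^{-1}d+W^\top(\phi-\phi(\bar\pi))\|\le\kappa_1D.$$

Solving for $\phi$ or for $d$ proves (a), because $\|\phi(\bar\pi)\|\le1$ and $2\kappa_1^3\le K$.

For (b), apply Lemma 2.3(c) to $\hat\pi$ and $\nu$. This yields the bound $8\kappa\kappa_1D\le KD$.

For (c), combine (3.9) and (a) to get $D\le11+2K^{-1}(D+1)$. Thus $D\le12$ and $\|d\|\le13K$. The unit mass at $(x_\mu,0)$ gives (3.10). □

**Lemma 3.5.** *If an iteration of Algorithm 1 starts with a centred frame, it ends with one. Each of its line searches takes $O(n)$ steps.*

*Proof.* By (3.5) and (3.10), all base points and all test points in (3.4) have norm at most $\eta^{-3}$. So Lemma 3.2 applies, and the test pairs belong to $\mathcal G$.

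Consider the response $\nu_t$ to any $d_t\in Q$. Write $\tilde d_t=d(\nu_t)$, $\phi_t=\phi(\nu_t)$ and $D_t=D(\nu_t)$. We have $\operatorname{cov}\nu_t\le3\Delta/2$ and $\eta\le\Delta/2$. By construction and (3.9),

$$\|\tilde d_t-d_t\|\le\tau,\qquad\|\tilde d_t\|\le2\sqrt nK^5,\qquad|D_t-\langle\phi_t,\tilde d_t\rangle|\le K^4. \tag{3.11}$$

Suppose $\nu_t$ is a frame. Its pairing $q$ with the unit mass at the test point is nonnegative, and (3.4) fails. By (2.4), this gives $\langle\phi_t,d_t\rangle\le K^5+2K^{14}$, so $D_t\le K^{15}$. Lemma 3.4(b) now shows that each $a_j$ is within a factor $2K^{16}$ of its starting value. Hence these line searches take $O(n)$ steps.

From (2.7) and (3.11),

$$\sum_tp_t\theta_t\langle\phi_t,\tilde d_t-d\rangle\le2\tau,\qquad\forall d\in Q.$$

Let $\Theta=\sum_tp_t\theta_t$. Using Lemma 3.4(a), (3.11) and the case $d=0$, we find

$$\tfrac12\le\sum_tp_t\theta_t\max\{1,\|\phi_t\|\}\le K\sum_tp_t\theta_t(D_t+\|\tilde d_t\|)\le K(2\tau+3\sqrt nK^5\Theta).$$

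Thus $\Theta\ge K^{-7}$, and the weights $\lambda_t=p_t\theta_t/\Theta$ satisfy

$$\sum_t\lambda_t\langle\phi_t,\tilde d_t-d\rangle\le1,\qquad\forall d\in Q. \tag{3.12}$$

We derive three properties of $\bar\nu=\sum_t\lambda_t\nu_t$.

First, let $d^*=V^{-1}(x_\mu-z)$. Pairing $\nu_t$ with the unit mass at $(x_\mu,0)$ gives $\langle\phi_t,\tilde d_t-d^*\rangle\ge-2$. With (3.12), this yields $\langle\phi(\bar\nu),d^*-d\rangle\le3$ on $Q$. Since $\|d^*\|\le K^2$,

$$\|\phi(\bar\nu)\|\le4K^{-5}.$$

Second, take $d=\sum_t\lambda_td_t$ in (3.12). This gives

$$\operatorname{cov}\bar\nu=\sum_t\lambda_t\big(\operatorname{cov}\nu_t+\Delta\langle\phi_t,\tilde d_t-d(\bar\nu)\rangle\big)\le\big(\tfrac52+\tau\big)\Delta\le3\Delta.$$

Third, $\sum_t\lambda_tD_t\le1+K^4$, whereas $D_t\ge K^5-K^4$ whenever (3.4) holds. So frames carry at least half of the weight of $\bar\nu$.

Now translate the $y$-coordinates of $\bar\nu$ so that its mean is the rounded new base point. The support stays in $\mathcal G$, frames remain frames, and the three properties are unchanged.

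Let $\pi'$ be the new frame, with matrix $V'$. Lemma 3.4(c) gives $D(\bar\nu)\le12$, and (2.4) gives $q(\bar\nu,\pi')\le5\Delta$. By Markov's inequality, some frame $\nu$ in $\bar\nu$ has $D(\nu)\le96$ and $q(\nu,\pi')\le40\Delta$. Lemmas 3.4(b) and 2.3(c) then give

$$\|(V^{-1}V')^{\pm1}\|\le96K\cdot80\kappa\le K^2.$$

This bounds the line searches for $\pi'$. It also gives

$$\|V'^\top g(\bar\nu)\|\le4K^{-3}\Delta\le K^{-2}\Delta/2.$$

Hence $\bar\nu$ shows that $\pi'$ is centred at level $\Delta/2$. □

**Theorem 3.6.** *Let $\Omega$ be a nonempty closed convex subset of the unit ball of $\mathbb R^n$. Let $F$ be monotone with $\|F\|\le1$ on $\Omega$, with repeatable evaluations as in Section 2. For every integer $\ell\ge1$ and $\mu=2^{-\ell}$, Algorithm 1 returns $\hat x\in\Omega$ with*

$$\|\hat x-x_\mu\|\le\mu,\qquad\mathrm{Gap}_1(\hat x)\le2\mu.$$

*(a) With $m=1$ and the gradient search, it makes $2^{O(n)}\ell$ evaluations and stores $O(n)$ numbers of $O(n+\ell)$ bits.*

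*(b) With any $1\le m\le n$ and the cutting search, it makes $O(n^55^{n/m}(n+\ell))$ evaluations and stores $O(mn\ell+n^5)$ bits.*

*Proof.* The first frame has $y(\pi)=0$, so (2.3) gives $\|g(\pi)\|\le32/\eta$. For $\Delta=\eta^{-3}$, (3.5) yields

$$\|V^\top g(\pi)\|\le96\sqrt{n\eta/\mu}\,\Delta\le K^{-2}\Delta.$$

This frame is therefore centred, with $\bar\pi=\pi$. By Lemma 3.5, so are all its successors. When $\Delta=\eta$, (3.5) and (3.10) give

$$\|z-x_\mu\|\le3K^2\sqrt{n\eta/\mu}\le\mu/2. \tag{3.13}$$

Hence $\|\hat x-x_\mu\|\le\mu/2+\delta\le\mu$. For $y\in\Omega$, (2.1) gives

$$\langle F(y),\hat x-y\rangle\le\mu+\mu\langle x_\mu,y-x_\mu\rangle\le2\mu.$$

There are $4\log_2(1/\eta)=O(n+\ell)$ iterations. The products $Vd$ and $V^\top g$ are formed one column at a time. A response therefore needs $O(n)$ computations of directions and $O(n^2)$ further evaluations, which is $O(n^25^{n/m})$ in all. The line searches for the first frame add $O(n\log H)$ evaluations. Multiplying by the counts in Lemma 2.4 gives both evaluation bounds.

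The vectors $z,u_j,G(y)$ lie on the grid and have size $H^{O(1)}$. The scalars $a_j,\omega_j,\Delta,\theta_t$ are powers of two with exponents of size $O(\log H)$. Outside the correction steps and the rounded quotient defining $z$, every quantity is a sum of products of boundedly many such data, their reciprocals in the scalar case, $d_t$, $p_t$ and $1/n$. So $O(\log H)$ bits represent it exactly. The storage bounds now follow from Lemmas 2.4 and 3.2 and Remark 3.1. □

We now remove the boundedness assumptions. Translate the starting point to $x^0=0\in\Omega$, and let $\Omega_R=\{x\in\Omega:\|x\|\le R\}$.

---

**Algorithm 2** Limited-memory method for continuous monotone problems.

Set $R=1$. For $k=1,2,\dots$ do the following.

1. Put $L=2^k$. Run Algorithm 1 as in Theorem 3.6(a), with $\ell=2L$, for the operator $2^{-L}F(R\,\cdot)$ on $R^{-1}\Omega_R$.
2. Abandon the run if it meets a value of this operator of norm greater than $1$, or exceeds the evaluation or storage bound of Theorem 3.6(a). In that case set $x^k=x^{k-1}$.
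3. Otherwise set $x^k=R\hat x$. If the final point $z$ has $\|z\|>1/2$, double $R$.

---

The projection of $y$ onto $\Omega_R$ equals $P_\Omega(sy)$, where $s=1$ or $\|P_\Omega(sy)\|=R$. It can thus be approximated by bisection on $s\in[0,1]$, without evaluating $F$.

**Theorem 3.7.** *Let $F$ be continuous and monotone on a closed convex set $\Omega\ni0$, with repeatable evaluations, and suppose that (1.1) has a solution. Then:*

*(a) The sequence $\{x^k\}$ of Algorithm 2 converges to the solution $x^\dagger$ nearest to $x^0=0$.*

*(b) Round $k$ stores $O(n)$ numbers of $O(n+2^k)$ bits.*

*(c) There is an absolute constant $C$ with the following property. Put $\varrho=2^{-1/C^n}<1$, and let $x(N)$ be the latest iterate after $N$ evaluations. For each $r>0$ there is $A=A(F,\Omega,r)$ such that*

$$\mathrm{Gap}_r(x(N))\le A\varrho^N,\qquad\forall N\ge0.$$

*If $F$ is also Hölder continuous with exponent $\alpha\in(0,1]$ on bounded subsets of $\Omega$, then $\mathrm{Res}(x(N))\le A'\varrho^{\alpha N}$ for some $A'=A'(F,\Omega)$.*

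*Proof.* The proof of (3.13) uses the bound $\|F\|\le1$ only at evaluated points. So (3.13) and the resulting bound on $\|\hat x-x_\mu\|$ hold in every round that is not abandoned.

For $\gamma>0$, let $y_\gamma$ be the unique solution of the strongly monotone problem VI$(F+\gamma I,\Omega)$. By monotonicity,

$$\langle F(y),y_\gamma-y\rangle\le\gamma\langle y_\gamma,y-y_\gamma\rangle\le\gamma\|y\|^2/4,\qquad\forall y\in\Omega. \tag{3.14}$$

Taking $y=x^\dagger$ gives $\|y_\gamma\|\le\|x^\dagger\|$. Every cluster point of $y_\gamma$ as $\gamma\to0$ solves (1.1) and has norm at most $\|x^\dagger\|$. Hence $y_\gamma\to x^\dagger$.

In round $k$ we have $\mu=4^{-L}\le1/16$. The point $Rx_\mu$ solves VI$(F+\gamma I,\Omega_R)$ with $\gamma=2^{-L}/R$. If $R\ge4\|x^\dagger\|$, then $Rx_\mu=y_\gamma$ and $\|z\|<1/2$. So $R$ is eventually constant.

Since $F$ is bounded on the final $\Omega_R$, only finitely many rounds are abandoned. In all sufficiently late rounds $\|z\|\le1/2$, and hence $\|x_\mu\|<1$. The ball constraint is then inactive, so

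$$\|x^k-y_\gamma\|\le R\,4^{-L}.$$

This proves (a), and (b) follows from Theorem 3.6(a).

For such $k$, (3.14) gives

$$\mathrm{Gap}_r(x^k)\le2^{-L}r^2/4+R\,4^{-L}\max_{\Omega_r}\|F\|.$$

Nonexpansiveness of $P_\Omega$ gives $\mathrm{Res}(y_\gamma)\le\gamma\|x^\dagger\|$. In the Hölder case, $\mathrm{Res}(x^k)$ is therefore at most a constant times $2^{-\alpha L}$.

Rounds $1,\dots,k+1$ together use at most $C^n2^k$ evaluations. So $L\ge N/C^n$ when $x^k$ is the latest iterate. Enlarging $A$ and $A'$ to cover the early rounds proves (c). □

## 4 Consequences and Optimality

### 4.1 Convex minimization

**Corollary 4.1.** *Let $f$ be convex on the unit ball, with an oracle that returns a fixed subgradient of norm at most $1$ at each point. A point with $f(\hat x)-\min f\le2^{1-\ell}$ can be found within either pair of bounds in Theorem 3.6.*

*Proof.* Let $F$ be the given selection of subgradients. The minimizer of $f+\frac\mu2\|\cdot\|^2$ satisfies (2.1), so it can serve as $x_\mu$. Then $f(\hat x)\le f(x_\mu)+\mu\le\min f+3\mu/2$. □

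Two cases show the gain over [2]. If $\ell\ge n$, then $O(n\ell)$ bits allow $2^{O(n)}\ell$ evaluations in place of $(C\ell)^n$. If $n\ge2$ and $\ell\ge n^4$, take $m=\lceil n/\log_2n\rceil$ in Theorem 3.6(b). Then $O(n^2\ell/\log n)$ bits allow $O(n^8\ell)$ evaluations, whereas the bound of [2] for this memory is quasi-polynomial.

### 4.2 Lower bounds

The following standard arguments show that the memory in Theorem 3.6(a) is of optimal order for $\ell\ge n$. They also show that, for fixed $n$, the dependence of the number of evaluations on $\ell$ is optimal.

**Proposition 4.2.** *Let $\Omega$ be the unit ball. Suppose a deterministic method, whose output is determined by its final memory state, guarantees $\mathrm{Gap}_1\le\varepsilon$ for every continuous monotone $F$ with $\|F\|\le1$. In the worst case it needs at least $\frac n2\log_2\frac1{8\varepsilon}$ bits and at least $\log_2\frac1{2\varepsilon}$ evaluations.*

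*Proof.* For $F(x)=(x-c)/2$ with $c\in\Omega$, the gap at $x$ is $\|x-c\|^2/8$. The possible outputs therefore form a $\sqrt{8\varepsilon}$-net of the ball. Comparing volumes shows that there are at least $(8\varepsilon)^{-n/2}$ of them.

Next let $F(x)=\varphi(x_1)e_1$, where $\varphi$ is continuous and nondecreasing with values in $[-1,1]$. Answer each query by $\pm e_1$, so as to keep the longer part of the interval on which $\varphi$ is undetermined. After $N$ evaluations this interval has length at least $2^{1-N}$.

By symmetry, assume that the first coordinate of the output is at least the midpoint of the interval. Choose $\varphi$ equal to $1$ from its first quarter point onward. The gap is then at least $2^{-N-1}$. □

## 5 Conclusions

A projection method that stores a fixed number of vectors can solve every solvable continuous monotone variational inequality in $\mathbb R^n$, with R-linear decrease of the restricted gap. The word length grows in proportion to the number of correct digits, as it must. The rate concerns the gap, and the residual under Hölder continuity. We claim no rate for the distance to the solution, and none for the original iteration of [13].

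These are bounds on evaluations and storage. The constants are very large, and the cutting search uses exponential arithmetic work. It remains open whether the factor $2^{O(n)}$ in Theorem 3.6(a) can be made polynomial with the same memory.
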